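# Prototypes Are Memory-Optimal for Classifying Noisy Random Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory a classifier needs to label noisy copies of its training points in the following model. The training set has $N=\lfloor e^{Rd}\rfloor$ patterns, each with $d$ i.i.d. coordinates in a finite alphabet. Labels are i.i.d. in a fixed finite set and independent of the patterns. The noise is a memoryless channel with finite output alphabet and positive transition probabilities, and $R>0$ is below its mutual information. With $bNd$ nats of memory, the best accuracy of any learner tends to $\min\{1,p_0+b/\beta(R)\}$. Here $p_0$ is the largest class probability and $\beta$ is an information bottleneck function. A nearest-prototype rule attains this curve. For uniform bits with symmetric noise, it uses binary prototypes and Hamming distance. We do not charge for computation or for data-independent tables. The converse rests on a container theorem: a distribution whose marginal log-probabilities concentrate has an essentially smallest high-probability set whose description length is at most exponential in its dual total correlation.

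## 1 Introduction

The nearest neighbor rule stores its whole training set. Zhong et al. [1] reduce this cost by learning short binary codes together with a small set of binary prototypes, and they prove consistency. Their work raises three questions. How far can the memory be reduced at a given accuracy? Is it better to use coarser prototypes or fewer of them? Could a different kind of classifier do better with the same memory?

We answer all three for random patterns observed through memoryless noise. The difficulty is the lower bound. The labels contain only $O(N)$ nats and each answer contains $O(1)$ nats, so Fano's inequality gives only $\Omega(N)$. The true cost is of order $Nd$. Moreover, the learner may encode all the patterns jointly, as a neural network does, without being able to tell which pattern produced a query.

Our contributions are as follows. The first two hold under Assumption 1 below.

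- For labels independent of the patterns, we find the exact asymptotic trade-off between memory and accuracy, and show that prototypes attain it (Theorem 1).
- For arbitrary label distributions, we sharply bound how differently a model can treat noisy training points and noisy fresh points (Theorem 2).
- For distributions satisfying a concentration condition, we show that dual total correlation controls description length, even when it is proportional to the dimension (Theorem 3).

## 2 Related Work

**Prototype compression.** Reducing the reference set goes back to Hart [2]. The guarantees in [1] concern one family of classifiers. Our converse covers every learner.

**Identification systems.** The closest results are those of Tuncel [3] and Westover and O'Sullivan [4]. In their models, records are compressed separately and the decoder must name the record behind a query. With an uncompressed query, each record costs $(R+\beta(R))d$ nats. Proposition 1 adapts their random coding scheme. Their converses use the $Rd$ nats contained in the answer. We show that a one-bit answer under joint compression is governed by the same bottleneck function [5].

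**Memorization.** Brown et al. [6] and Feldman, Kornowski and Lyu [7] give tasks that force $\Omega(d)$ bits of memorization per example. For binary cluster tasks, [7] uses strong data processing with a train–test correlation that vanishes as $d$ grows. For a fixed channel, that argument gives only a constant per example. The preprint [8] also bounds the information needed to answer noisy queries about independent records. Related space bounds cover distance-sensitive filters without false negatives [9] and membership tests with exact queries [10]. To our knowledge, no exact trade-off was known in the model studied here.

**Techniques.** Austin [11] approximates measures with dual total correlation $o(d)$ by mixtures of product measures, in transportation distance. We need logarithmic accuracy $o(d)$ at dual total correlation $\Theta(d)$. We share with [11] the idea that conditioning on many random coordinates makes a few others nearly independent. We also borrow the counting of eigenvalues by return probabilities from Arora, Barak and Steurer [12], and the Nash iteration from Markov chain theory [13].

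## 3 Problem Setting

Logarithms are natural, and limits are taken as $d\to\infty$. We write "w.h.p." for "with probability tending to 1".

**Assumption 1.** *The alphabets $\mathcal X,\Sigma$ and the label set $\mathcal Y$ are fixed and finite. The law $P$ on $\mathcal X$ has full support, and the channel $W$ from $\mathcal X$ to $\Sigma$ has positive entries. For $(X,Q)\sim P(x)W(q|x)$, the rate satisfies $0<R<I(X;Q)$. The training set consists of $N=\lfloor e^{Rd}\rfloor$ i.i.d. pairs $(\boldsymbol x^{(k)},y^{(k)})$ with $\boldsymbol x^{(k)}\sim P^d$.*

Let $\pi$ be the law of $Q$. A learner is any randomized map from the training set to a model $M$. At test time, $(\boldsymbol x,y)$ is a uniformly chosen training pair. The classifier sees $M$ and a query $\boldsymbol q\sim W^d(\cdot|\boldsymbol x)$, and its accuracy is the probability that it outputs $y$. For example, $\boldsymbol x$ and $\boldsymbol q$ may be two noisy views of a hidden cluster center. The query is then a new sample from a mixture of $N$ clusters, each seen once in training.

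A model has memory $S$ if it takes at most $e^S$ values. Its *information cost* is $I(M;\boldsymbol x^{(1)},\dots,\boldsymbol x^{(N)})$, which is at most $S$. Define

$$\beta(R)=\min\{I(U;X\mid Q):\ U-X-Q\text{ is a Markov chain},\ I(U;Q)\ge R\}.\tag{1}$$

This number is positive and finite by Lemma 4.

A *prototype rule* stores a set of labeled words from a fixed codebook. It may also have fixed background prototypes that do not depend on the data. It returns the label of the prototype $\boldsymbol u$ that maximizes a fixed additive score $\sum_i\psi(u_i,q_i)$.

## 4 Theoretical Guarantees

### 4.1 The optimal trade-off

In this subsection, labels are independent of the patterns and have a fixed law. Its most likely value is $y_0$, with probability $p_0$.

**Proposition 1.** *Under Assumption 1 with such labels, for every $b\ge0$ there are prototype rules with memory at most $(b+o(1))Nd$ and accuracy at least $\min\{1,p_0+b/\beta(R)\}-o(1)$.*

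**Theorem 1** (Optimality of prototypes)**.** *Under the same assumptions, every sequence of learners with information cost at most $(b+o(1))Nd$ has accuracy at most*

$$\min\Big\{1,\ p_0+\frac{b}{\beta(R)}\Big\}+o(1).$$

The optimal rule spends $\beta(R)d$ nats on each example that it keeps. As the budget falls, it keeps fewer examples at the same precision.

**Corollary 1** (Binary prototypes)**.** *In Theorem 1, let $P$ be uniform on $\{0,1\}$, and let $W$ flip a bit with probability $\omega\in(0,1/2)$. Write $H_2$ for binary entropy, and define $D\in(0,1/2)$ by $H_2(\omega+D-2\omega D)=\log2-R$. Then*

$$\beta(R)=\log 2-R-H_2(D),$$

*and the optimal curve is attained by Hamming nearest neighbor search over prototypes in $\{0,1\}^d$.*

For instance, take $N=2^{d/4}$, $\omega=0.1$ and two balanced classes. Accuracy tending to 1 costs about $0.079\,Nd$ bits, although the labels occupy $N$ bits.

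### 4.2 A bound for arbitrary tests

The law of a label given its pattern may now be arbitrary and may depend on $d$. Let $\nu_M$ and $\mu_M$ be the conditional laws of $\boldsymbol x$ and $\boldsymbol q$ given $M$. Put

$$\iota(M;\boldsymbol x)=\log\frac{\nu_M(\boldsymbol x)}{P^d(\boldsymbol x)},\qquad \iota(M;\boldsymbol q)=\log\frac{\mu_M(\boldsymbol q)}{\pi^d(\boldsymbol q)}.$$

Let $(\boldsymbol q^\circ,y^\circ)$ have the law of $(\boldsymbol q,y)$ and be independent of $M$.

**Theorem 2.** *Under Assumption 1, for any learners, any tests $t_M:\Sigma^d\times\mathcal Y\to[0,1]$, and any fixed $0<b'<\beta(R)$,*

$$|\mathbb E\,t_M(\boldsymbol q,y)-\mathbb E\,t_M(\boldsymbol q^\circ,y^\circ)|\le\mathbb P[\iota(M;\boldsymbol x)>b'd]+o(1).\tag{2}$$

*If the information cost is at most $(b+o(1))Nd$, the left side is at most $\min\{1,b/\beta(R)\}+o(1)$. This last bound is attained.*

The general mutual information bound on generalization [14] is $\sqrt{bd/2}$ here, which is vacuous for fixed $b>0$.

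Theorem 2 follows from three lemmas. The first is the main step. It says that information about a pattern below the threshold $\beta(R)d$ is almost entirely destroyed by the noise.

**Lemma 1.** *Under Assumption 1, for any learners and any fixed $b'<\beta(R)$ and $\delta>0$,*

$$\mathbb P[\iota(M;\boldsymbol x)\le b'd\ \text{ and }\ \iota(M;\boldsymbol q)>\delta d]\to0.$$

**Lemma 2.** *Fix $\gamma\in(0,1)$. Let $T_\gamma$ be the Markov operator that resamples each coordinate from $\pi$ with probability $\gamma$. There are $c>0$ and, for large $d$, families $\mathcal G_d$ of functions $\Sigma^d\to[0,1]$ with $\log|\mathcal G_d|\le e^{Rd/2}$, such that every $t:\Sigma^d\to[0,1]$ has some $g\in\mathcal G_d$ with $\|T_\gamma t-g\|_{L_1(\pi^d)}\le e^{-cd}$.*

**Lemma 3.** *Let $\mathcal G$ be a finite, data-independent family of functions $\Sigma^d\times\mathcal Y\to[0,1]$. For any choice $g_M\in\mathcal G$,*

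$$\mathbb E\,g_M(\boldsymbol q,y)-\mathbb E\,g_M(\boldsymbol q^\circ,y^\circ)\le\sqrt{\log|\mathcal G|/(2N)}.$$

### 4.3 Containers

For $\boldsymbol q\sim\mu$ on $\Sigma^d$, the dual total correlation is

$$\mathrm{DTC}(\mu)=H(\boldsymbol q)-\sum_iH(q_i\mid\boldsymbol q_{-i}).$$

We write $\mu(\boldsymbol q_S)$ for the marginal probability of the coordinates in $S$. *Random sets of densities* $(\theta_1,\theta_2,\dots)$ are disjoint subsets of $[d]$, formed by placing each coordinate independently in the $k$th set with probability $\theta_k$. They are independent of $\boldsymbol q$.

A sequence $(\mu_d)$, indexed by infinitely many $d$, is *regular with profile* $h$ if, for every $\theta\in[0,1]$ and $S$ of density $\theta$,

$$-\tfrac1d\log\mu_d(\boldsymbol q_S)\to h(\theta)\quad\text{in probability.}$$

**Theorem 3.** *Fix a finite $\Sigma$, a profile $h$, and numbers $r\ge0$ and $\eta>0$. There are families $\mathcal C_d$ of subsets of $\Sigma^d$ with the following properties.*

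1. *For large $d$, $\log|\mathcal C_d|\le e^{(r+\eta)d}$, and each member has at most $e^{(h(1)+\eta)d}$ elements.*
2. *Every regular sequence with profile $h$ and $\mathrm{DTC}(\mu_d)\le(r+o(1))d$ satisfies $\max_{C\in\mathcal C_d}\mu_d(C)\to1$.*

The theorem enters Lemma 1 as follows. On a regular piece of the posterior where $\iota(M;\boldsymbol x)\le b'd$, Eq. (1) forces the query law to have dual total correlation at most $rd$, for some $r<R$. If that law were concentrated on a set of exponentially small $\pi^d$-measure, Theorem 3 would describe such a set with exponentially fewer than $N$ nats. Lemma 3 rules this out.

## 5 Conclusion

For random patterns with independent labels and positive memoryless noise, no classifier improves on prototypes to first order in memory. Our prototypes come from an exponentially large codebook, so computationally efficient constructions remain open. The converse does not cover continuous alphabets or channels with zero entries.

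## References

[1] K. Zhong, R. Guo, S. Kumar, B. Yan, D. Simcha, I. Dhillon. Fast classification with binary prototypes. AISTATS, 2017.

[2] P. Hart. The condensed nearest neighbor rule. IEEE Trans. Inf. Theory, 1968.

[3] E. Tuncel. Capacity/storage tradeoff in high-dimensional identification systems. IEEE Trans. Inf. Theory, 2009.

[4] M. B. Westover, J. O'Sullivan. Achievable rates for pattern recognition. IEEE Trans. Inf. Theory, 2008.

[5] N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. Allerton, 1999.

[6] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.

[7] V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.

[8] Information required to preserve past learning. arXiv:2612.50215.

[9] M. Goswami, R. Pagh, F. Silvestri, J. Sivertsen. Distance sensitive Bloom filters without false negatives. SODA, 2017.

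[10] A. Guo, J. Li. Hallucination is a consequence of space-optimality: a rate-distortion theorem for membership testing. arXiv:2602.00906.

[11] T. Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272.

[12] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS, 2010.

[13] P. Diaconis, L. Saloff-Coste. Nash inequalities for finite Markov chains. J. Theoret. Probab., 1996.

[14] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[15] A. El Gamal, Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.

[16] C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.

[17] A. Wyner, J. Ziv. A theorem on the entropy of certain binary sequences and applications: Part I. IEEE Trans. Inf. Theory, 1973.

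# Appendix

## A Proofs

The proofs use five further lemmas. Lemmas 4–6 are proved in Sections A.8–A.10, and the last two are classical.

**Lemma 4** (The function $\beta$)**.** *With $\min\emptyset=\infty$, Eq. (1) is lower semicontinuous in $(P,W,R)$. Under Assumption 1, $\beta$ is positive, finite and continuous on $(0,I(X;Q))$. The minimum is attained by a finite-valued $U$ with $I(U;Q)=R$, and hence $I(U;X)=R+\beta(R)$.*

**Lemma 5** (Regular sequences)**.** *Let $(\mu_d)$ be regular with profile $h$. Then $h$ is concave and nondecreasing, with $h(0)=0$. Suppose that $f=h'(\theta)$ exists at some $\theta\in(0,1)$.*

1. *If $\mathrm{DTC}(\mu_d)\le(r+o(1))d$, then $h(\theta)-\theta f\le r$.*
2. *For $(S,G)$ of densities $(\theta,u)$, we have $-\frac1d\sum_{i\in G}\log\mu_d(q_i|\boldsymbol q_S)\to uf$ in probability.*

For the next lemma, fix a nonempty $C\subseteq\Sigma^n$ and a number $\Phi\ge1$. Let $E\subseteq[n]$ be random of density $\gamma\in(0,1)$. An *$E$-fiber* is a class of points of $C$ that agree outside $E$. It is *large* if it has at least $\Phi$ points. For $g:C\to\mathbb R$, write $g(\phi)=\sum_{x\in\phi}g(x)$ and define the seminorm

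$$\|g\|_*=\mathbb E_E\sum_{\text{large }E\text{-fibers }\phi}|g(\phi)|.$$

**Lemma 6** (Nets after erasure)**.** *Let $\Lambda\ge1$, $\xi\in(0,1)$ and $s\in(0,1/2]$. Let $\mathcal B$ be the set of functions $g:C\to[0,\Lambda/|C|]$ with $\sum_xg(x)\le1$. Then $\mathcal B$ contains a $2\xi$-net $\mathcal N$ for $\|\cdot\|_*$ with $\log|\mathcal N|\le e^\Gamma\log(1+4\sqrt\Lambda/\xi)$, where*

$$\Gamma=\log|C|-\frac{1-s}{\gamma}\log\Phi+2|\Sigma|sn+\frac4{s^2\gamma}\log\frac{4\Lambda}{\xi^2}.$$

**Lemma 7** (Covering lemma, Chapter 3 in [15])**.** *For finite-valued $(U,X)$ with $X\sim P$ and any $\zeta>0$, there are maps $\boldsymbol x\mapsto\boldsymbol u(\boldsymbol x)$ taking at most $e^{(I(U;X)+\zeta)d}$ values such that, for $\boldsymbol x\sim P^d$, the joint empirical law of $(\boldsymbol u(\boldsymbol x),\boldsymbol x)$ converges in probability to the law of $(U,X)$.*

**Lemma 8** (Bounded differences [16])**.** *If a function of $d$ independent variables changes by at most $L$ when one variable changes, it deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(dL^2)}$.*

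### A.1 Proof of Proposition 1

*Proof.* We may assume $p_0<1$. Fix a small $\zeta>0$. Take $U$ from Lemma 4 at rate $R+2\zeta$, and $\boldsymbol u(\cdot)$ from Lemma 7. Use the score

$$\psi(u,q)=\log\frac{\mathbb P[Q=q\mid U=u]}{\pi(q)}.$$

The score of $\boldsymbol u(\boldsymbol x)$ against $\boldsymbol q$, divided by $d$, converges in probability to $I(U;Q)=R+2\zeta$. For a word independent of $\boldsymbol q$, the exponential of the score has mean 1. Such a word therefore scores above $(R+\zeta)d$ with probability at most $e^{-(R+\zeta)d}$.

Keep each example whose label differs from $y_0$ independently with probability

$$\lambda=\min\Big\{1,\frac b{(1-p_0)\beta(R)}\Big\},$$

and store the set of pairs $(\boldsymbol u(\boldsymbol x^{(k)}),y^{(k)})$ of the kept examples. As background, encode $dN$ fresh patterns and label them $y_0$. Break ties in favor of $y_0$.

If the tested example was kept, its own prototype wins w.h.p., by a union bound over the at most $(d+1)N$ others. If its label is $y_0$, then all prototypes are i.i.d. and independent of $\boldsymbol q$. By symmetry, a kept prototype wins with probability at most $1/(d+1)$. The accuracy is thus at least $p_0+\lambda(1-p_0)-o(1)$.

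W.h.p. at most $N'=\lceil(\lambda(1-p_0)+\zeta)N\rceil$ examples are kept. Otherwise store the empty set. With $K=e^{(I(U;X)+\zeta)d}$, the memory is at most

$$N'\log\frac{eK|\mathcal Y|}{N'}=N'd\,\big(\beta(R+2\zeta)+3\zeta+o(1)\big).$$

Fix the background by averaging, and let $\zeta\to0$ slowly. □

### A.2 Proof of Theorem 1 and Corollary 1

*Proof.* Apply Theorem 2 with $t_M(\boldsymbol q,y)$ equal to the probability that the classifier outputs $y$ on $\boldsymbol q$. Since $y^\circ$ is independent of $(M,\boldsymbol q^\circ)$, we have $\mathbb E\,t_M(\boldsymbol q^\circ,y^\circ)\le p_0$. This proves Theorem 1.

In the binary case, Mrs. Gerber's lemma [17] states that $H(X|U)=H_2(v)$, with $v\le1/2$, implies $H(Q|U)\ge H_2(\omega+v-2\omega v)$. Hence $I(U;Q)=R$ forces $I(U;X)\ge\log2-H_2(D)$. Equality holds when $U$ is $X$ flipped with probability $D$, so Lemma 4 gives the formula. For such a $U$, the score in Section A.1 is a decreasing function of Hamming distance. □

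### A.3 Proof of Theorem 2

*Proof.* Choose $\gamma>0$ so small that $W'=(W-\gamma\pi)/(1-\gamma)$ has positive entries and its bottleneck value at $R$ exceeds $b'$. This is possible by Lemma 4. The channel $W'$ has output law $\pi$, and it satisfies Assumption 1 by data processing. Generate $\boldsymbol q$ by drawing $\boldsymbol q'\sim W'^d(\cdot|\boldsymbol x)$ and resampling each coordinate from $\pi$ with probability $\gamma$. Do the same for the fresh query.

For each label $y$, Lemma 2 gives an approximation $g_M(\cdot,y)$ to $T_\gamma t_M(\cdot,y)$. Splitting according to the density of $\boldsymbol q'$ given $M$, we get

$$\mathbb E\,|(T_\gamma t_M-g_M)(\boldsymbol q',y)|\le\mathbb P[\iota(M;\boldsymbol q')>cd/2]+|\mathcal Y|e^{cd/2}e^{-cd}.$$

By Lemma 1 for $W'$, this is at most $\mathbb P[\iota(M;\boldsymbol x)>b'd]+o(1)$. For the fresh query the corresponding error is at most $|\mathcal Y|e^{-cd}$. The function $g_M$ lies in a fixed family of logarithmic size at most $|\mathcal Y|e^{Rd/2}=o(N)$. Lemma 3 for $W'$ now gives one sign of Eq. (2). Replacing $t_M$ by $1-t_M$ gives the other.

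Since the patterns are i.i.d.,

$$\mathbb E\,\iota(M;\boldsymbol x)=I(M;\boldsymbol x)\le\frac1N\sum_kI(M;\boldsymbol x^{(k)})\le(b+o(1))d.$$

Also $\mathbb P[\iota(M;\boldsymbol x)<-t]\le e^{-t}$, so the negative part has mean at most 1. Markov's inequality bounds the right side of Eq. (2) by $b/b'+o(1)$. Let $b'\uparrow\beta(R)$.

To attain the bound, use the encoding of Section A.1 without background. Keep every example with probability $\min\{1,b/\beta(R)\}$, and test whether some stored word scores above $(R+\zeta)d$. The estimates there show that queries from kept examples pass w.h.p. and fresh queries fail w.h.p. □

### A.4 Proof of Theorem 3

*Proof.* We may assume that some sequence satisfies the hypotheses, so that Lemma 5 applies to $h$. We write $\mu$ for $\mu_d$. The plan is to cover a small block of coordinates conditionally on most of the others. We then remove the conditioning a little at a time while enlarging the block.

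**Parameters.** Put $\tau=\eta/3$. Choose a point $\theta\in(0,1)$ where $h$ is differentiable and $(1-\theta)\log|\Sigma|\le\tau$. Let $f=h'(\theta)$, and choose $s\in(0,1/2]$ with $s(f+2|\Sigma|)\le\tau/4$. For $\epsilon>0$ set

$$\sigma=\epsilon^2+2\epsilon f-\big(h(\theta+2\epsilon)-h(\theta)\big).$$

Then $\sigma>0$, and $\sigma/\epsilon\to0$ as $\epsilon\to0$. Fix $\epsilon$ with $\theta/\epsilon$ an integer and

$$\theta+3\epsilon\le1,\qquad3\epsilon\log|\Sigma|\le\tau,\qquad\frac{15\sigma}{s^2\epsilon}\le\frac\tau4.$$

Concavity gives

$$\epsilon f-\tfrac\sigma2<h(\theta+\epsilon)-h(\theta)\le\epsilon f,\qquad h(\theta+2\epsilon)-h(\theta+\epsilon)\ge\epsilon f-\sigma.\tag{3}$$

Write $h(j|a)=h(j+a)-h(a)$. For $(J,A)$ of densities $(j,a)$, regularity gives $-\frac1d\log\mu(\boldsymbol q_J|\boldsymbol q_A)\to h(j|a)$ in probability.

Call $(j,a)$ *$(\rho,v)$-covered* if there are families $\mathcal C_J$ of subsets of $\Sigma^J$, for $J\subseteq[d]$, that do not depend on $\mu$ and satisfy the following.

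- For large $d$, $\log|\mathcal C_J|\le e^{\rho d}$, and each member has size at most $e^{(h(j|a)+v)d}$.
- For every regular sequence with profile $h$, one can select $C\in\mathcal C_J$ from $(J,A,\boldsymbol q_A)$ so that $\boldsymbol q_J\in C$ w.h.p.

The selection may depend on $\mu$. It may also use independent randomness, since choosing the member of largest conditional probability does at least as well.

For $0\le a\le\theta$, put

$$\kappa(a)=h(\theta)-h(a)-(\theta-a)f\ge0,\qquad\rho_a=\kappa(a)+\tau+3\sigma(\theta-a)/\epsilon.$$

We prove, for $a=\theta,\theta-\epsilon,\dots,0$ in turn, that

$$(\theta-a+2\epsilon,\ a)\text{ is }(\rho_a,\sigma)\text{-covered.}\tag{4}$$

**Base case.** Let $a=\theta$. W.h.p. $|J|\le3\epsilon d$. For such $J$, let $\mathcal C_J$ contain all subsets of the permitted size, so that $\log|\mathcal C_J|\le|\Sigma|^{3\epsilon d}\le e^{\tau d}$. For other $J$, take $\mathcal C_J=\{\emptyset\}$. Select the set $\{z:\mu(z|\boldsymbol q_A)\ge e^{-(h(2\epsilon|\theta)+\sigma)d}\}$ in the first case.

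**Step 1: removing some conditioning.** Assume Eq. (4) at $a+\epsilon$, and put $j=\theta-a$. Thus $(j+\epsilon,a+\epsilon)$ is $(\rho_{a+\epsilon},\sigma)$-covered. We show that

$$(j+\epsilon,\ a)\text{ is }(\rho_a-\sigma,\ 2\sigma)\text{-covered.}\tag{5}$$

Let $(J',A,B)$ have densities $(j+\epsilon,a,\epsilon)$, and let $C(\boldsymbol q_A,\boldsymbol q_B)$ be the selected container for $\boldsymbol q_{J'}$. Set $\Delta=h(j+\epsilon|a)-h(j+\epsilon|a+\epsilon)$. By concavity and Eq. (3),

$$0\le\Delta\le\kappa(a)-\kappa(a+\epsilon)+\sigma.$$

Call $w\in\Sigma^B$ *good* if

$$\boldsymbol q_{J'}\in C(\boldsymbol q_A,w)\quad\text{and}\quad\mu(w|\boldsymbol q_{J'},\boldsymbol q_A)\le e^{(\Delta+\sigma/4)d}\mu(w|\boldsymbol q_A).$$

By Bayes' rule and regularity, $\boldsymbol q_B$ is good w.h.p. Hence, w.h.p., the good strings have mass at least $1/2$ under $\mu(\cdot|\boldsymbol q_{J'},\boldsymbol q_A)$. They then have mass at least $\frac12e^{-(\Delta+\sigma/4)d}$ under $\mu(\cdot|\boldsymbol q_A)$.

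Draw $\lceil e^{(\Delta+\sigma/2)d}\rceil$ independent strings from $\mu(\cdot|\boldsymbol q_A)$ and take the union of their containers. W.h.p. one string is good, so the union contains $\boldsymbol q_{J'}$. Its size is at most $e^{(h(j+\epsilon|a)+2\sigma)d}$. The logarithm of the number of possible unions is at most $e^{(\rho_{a+\epsilon}+\Delta+\sigma)d}\le e^{(\rho_a-\sigma)d}$. This proves Eq. (5).

**Step 2: removing the slack by erasure.** Let $(J,E,G,A)$ have densities $(j,\epsilon,2\epsilon,a)$, and put $J'=J\cup E$. Given $(J',A)$, the set $E$ is a random subset of $J'$ of density $\gamma=\epsilon/(j+\epsilon)\ge\epsilon$. Let $C$ be the container for $\boldsymbol q_{J'}$ from Eq. (5), which we may take to be nonempty. Apply Lemma 6 with

$$\Lambda=e^{3\sigma d},\qquad\xi=1/d,\qquad\Phi=\max\{1,e^{(\epsilon f-\sigma)d}\}.$$

Fix one net $\mathcal N$ for each $C$. By Eq. (3), $\log|C|\le(\kappa(a)+(j+\epsilon)f+2\sigma)d$. Also $\gamma^{-1}\log\Phi\ge(j+\epsilon)(f-\sigma/\epsilon)d$. Therefore

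$$\frac\Gamma d\le\kappa(a)+s(f+2|\Sigma|)+2\sigma+\frac\sigma\epsilon+\frac{12\sigma}{s^2\epsilon}+o(1)\le\kappa(a)+\frac\tau2+o(1).\tag{6}$$

The following three events hold w.h.p.:

- $\boldsymbol q_{J'}\in C$;
- $\mu(\boldsymbol q_{J'}|\boldsymbol q_A)\le\Lambda/|C|$;
- the $E$-fiber of $\boldsymbol q_{J'}$ is large.

The second follows from regularity and the size bound in Eq. (5). The third follows from the first if $\Phi=1$. Otherwise, Eq. (3) gives $\mu(\boldsymbol q_E|\boldsymbol q_J,\boldsymbol q_A)\le e^{-(\epsilon f-\sigma/2)d}$ w.h.p., and fewer than $\Phi$ such strings have total conditional mass at most $e^{-\sigma d/2}$.

Let $\varepsilon_d$ be the conditional probability, given $(J',A,\boldsymbol q_A)$, that one of the three events fails. Then $\mathbb E\varepsilon_d\to0$. For $x\in C$, $i\notin J'\cup A$ and $c\in\Sigma$, define

$$g(x)=\mu(x|\boldsymbol q_A)\,\mathbb 1\big[\mu(x|\boldsymbol q_A)\le\Lambda/|C|\big],\qquad g_{i,c}(x)=g(x)\,\mu(q_i=c\mid x,\boldsymbol q_A).$$

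These functions belong to $\mathcal B$. Choose approximations $\hat g,\hat g_{i,c}\in\mathcal N$. For $z\in\Sigma^J$, let $m(z)$ and $m_i(z,c)$ be their sums over the fiber above $z$ if it is large, and zero otherwise. By the definition of $\|\cdot\|_*$,

$$\begin{aligned}\mathbb E_E\|m-\mu(\boldsymbol q_J=\cdot\mid\boldsymbol q_A)\|_1&\le\varepsilon_d+2/d,\\ \mathbb E_E\|m_i-\mu((\boldsymbol q_J,q_i)=\cdot\mid\boldsymbol q_A)\|_1&\le\varepsilon_d+2|\Sigma|/d.\end{aligned}\tag{7}$$

**Step 3: adding coordinates.** Let $k_i(\cdot|z)$ be $m_i(z,\cdot)$ normalized to a probability vector, or the uniform vector if it is zero. For nonnegative vectors $v\ne0$ and $w$, with normalizations $\bar v$ and $\bar w$, we have $\|v\|_1\|\bar v-\bar w\|_1\le2\|v-w\|_1$. So Eq. (7) gives

$$\mathbb E\sum_{i\in G}\|k_i(\cdot|\boldsymbol q_J)-\mu(q_i=\cdot\mid\boldsymbol q_J,\boldsymbol q_A)\|_1=o(d).\tag{8}$$

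It also gives $m(\boldsymbol q_J)\ge\frac12\mu(\boldsymbol q_J|\boldsymbol q_A)$ w.h.p.

Put $\alpha=\epsilon^2/8$, and define a measure of total mass at most 1 on $\Sigma^{J\cup G}$ by

$$\hat p(z,w)=m(z)\prod_{i\in G}\Big((1-\alpha)k_i(w_i|z)+\frac\alpha{|\Sigma|}\Big).$$

On $[0,1]$, the function $v\mapsto-\log((1-\alpha)v+\alpha/|\Sigma|)$ is $|\Sigma|/\alpha$-Lipschitz and at most $-\log v+2\alpha$. The set $J\cup A$ has density $\theta$. Hence Eq. (8) and Lemma 5(2) show that w.h.p.

$$-\log\hat p(\boldsymbol q_J,\boldsymbol q_G)\le\big(h(j|a)+2\epsilon f+\epsilon^2\big)d=\big(h(j+2\epsilon|a)+\sigma\big)d.$$

Take as the new container the set of all strings satisfying this inequality. It has the size required by Eq. (4), because $\hat p$ has mass at most 1. Its selection uses only $(J\cup G,A,\boldsymbol q_A)$ and independent randomness.

The container is determined by $(J,E,G)$, by $C$, and by at most $1+d|\Sigma|$ members of $\mathcal N$. By Eqs. (5) and (6), the logarithm of the number of possibilities is at most

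$$d\log4+e^{(\rho_a-\sigma)d}+O(d^2)\,e^{(\kappa(a)+\tau/2+o(1))d}\le e^{\rho_ad}.$$

This proves Eq. (4) at $a$. The number of induction steps does not depend on $d$.

**Conclusion.** Lemma 5(1) gives $\kappa(0)\le r$, so $\rho_0\le r+2\tau$. Using Eq. (4) at $a=0$, let $\mathcal C_d$ consist of the sets $C\times\Sigma^{[d]\setminus J}$ with $|J|\ge\theta d$ and $C\in\mathcal C_J$. Each has size at most $e^{(h(1)+\sigma+\tau)d}\le e^{(h(1)+\eta)d}$, and $\log|\mathcal C_d|\le d+e^{(r+2\tau)d}$. A random $J$ of density $\theta+2\epsilon$ has $|J|\ge\theta d$ w.h.p. Averaging over $J$ gives a member of mass $1-o(1)$. □

### A.5 Proof of Lemma 1

*Proof.* Suppose that the probability is at least $c>0$ along a subsequence.

**Extracting a regular piece.** Let $L=\log(1/\min W)$. For a model value $m$ and a pattern $x$, define

$$h_{m,x}(\theta)=-\tfrac1d\,\mathbb E\log\mu_m(\boldsymbol q_S),$$

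where $\boldsymbol q\sim W^d(\cdot|x)$ and $S$ has density $\theta$. For $i\notin S$, the probability $\mu_m(q_i|\boldsymbol q_S)$ is an average of entries of $W$, so it lies in $[e^{-L},1]$. Thus $h_{m,x}$ is $L$-Lipschitz and vanishes at 0. Lemma 8, applied to the pairs $(\mathbb 1[i\in S],q_i)$, gives

$$\mathbb P\big[\,|\log\mu_m(\boldsymbol q_S)+d\,h_{m,x}(\theta)|>d^{2/3}\big]\le2e^{-2d^{1/3}/L^2}.\tag{9}$$

Call a pattern typical if its letter frequencies are within $d^{-1/3}$ of $P$. Call a query typical if $|\log\pi^d(\boldsymbol q)+dH(\pi)|\le d^{3/4}$. The pattern $\boldsymbol x$ is typical w.h.p. Given a typical pattern, the query is typical w.h.p., uniformly in the pattern. By Eq. (9) at $\theta=1$, with probability at least $c/2$ we have

$$\boldsymbol x\text{ is typical},\qquad\nu_M(\boldsymbol x)\le e^{b'd}P^d(\boldsymbol x),\qquad h_{M,\boldsymbol x}(1)\le H(\pi)-\delta/2.\tag{10}$$

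The $L$-Lipschitz functions on $[0,1]$ that vanish at 0 form a compact set in the supremum norm. Partition it into at most $\sqrt d$ cells of diameter $o(1)$. For some cell, with probability at least $c/(2\sqrt d)$, Eq. (10) holds and $h_{M,\boldsymbol x}$ lies in that cell. Along a further subsequence these cells converge to a function $h$ with $h(1)\le H(\pi)-\delta/2$.

Let $B_m$ be the set of patterns satisfying both conditions when $M=m$. Call $m$ *active* if $\nu_m(B_m)\ge1/d$. For large $d$, the model is active with probability at least $1/d$.

Take any sequence of active values. Put $\nu'=\nu_m(\cdot|B_m)$, and let $\mu'$ be its output law under $W^d$. Then $\mu'\le d\mu_m$. Also, under $\mu'$, the event $\mu'(\boldsymbol q_S)<\mu_m(\boldsymbol q_S)/d$ has probability at most $1/d$. Together with Eq. (9), this shows that $\mu'$ is regular with profile $h$.

**Bounding its dual total correlation.** In this paragraph, $\boldsymbol x\sim\nu'$ and $\boldsymbol q\sim W^d(\cdot|\boldsymbol x)$. For an independent uniform $i\in[d]$, set

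$$X=x_i,\qquad Q=q_i,\qquad U=(i,\boldsymbol q_{-i}).$$

Then $U-X-Q$ is a Markov chain, the channel from $X$ to $Q$ is $W$, and the law of $X$ tends to $P$. By Eq. (10), $H(\boldsymbol x)\ge(H(X)-b'-o(1))d$. Moreover $H(\boldsymbol q)\le dH(Q)$ and $H(\boldsymbol q|\boldsymbol x)=dH(Q|X)$. Therefore

$$dH(X|Q,U)\ge H(\boldsymbol x|\boldsymbol q)=H(\boldsymbol x)+H(\boldsymbol q|\boldsymbol x)-H(\boldsymbol q)\ge\big(H(X|Q)-b'-o(1)\big)d.$$

That is, $I(U;X|Q)\le b'+o(1)$. By continuity, fix $r\in(0,R)$ with $\beta(r)>b'$. Lower semicontinuity in the law of $X$ forces $I(U;Q)<r$ for large $d$. Hence

$$\mathrm{DTC}(\mu')=H(\boldsymbol q)-dH(Q|U)\le d\,I(U;Q)\le rd.$$

**The contradiction.** Apply Theorem 3 with $\eta<\min\{R-r,\delta/4\}$, and delete the atypical queries from every container. For large $d$, every container then satisfies $\pi^d(C)\le e^{-\delta d/5}$.

The sequence of active values was arbitrary, and the family of containers does not depend on it. So, for large $d$, every active $m$ has a container with $\mu'(C)\ge1/2$, and hence with $\mu_m(C)\ge1/(2d)$. Let $C_M$ maximize $\mu_M(C)$. In the original experiment, Lemma 3 gives

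$$\frac1{2d^2}\le\mathbb P[\boldsymbol q\in C_M]\le e^{-\delta d/5}+\sqrt{\frac{e^{(r+\eta)d}}{2N}}.$$

The right side is exponentially small, a contradiction. □

### A.6 Proof of Lemma 2

*Proof.* On $L_2(\pi^d)$, the operator $T_\gamma$ is self-adjoint. It has eigenvalue $(1-\gamma)^k$ with multiplicity $\binom dk(|\Sigma|-1)^k$. Choose $c_0>0$ so that the eigenspaces with $k\le c_0d$ span a space $V$ of dimension at most $e^{Rd/3}$. Put $\xi=(1-\gamma)^{c_0d}$.

Every $T_\gamma t$ is within $\xi$ of the unit ball of $V$. That ball has a $\xi$-net of logarithmic size $O(d)e^{Rd/3}$. Clip the members of this net to $[0,1]$. The resulting error is at most $2\xi$ in $L_2$, and hence in $L_1$. □

### A.7 Proof of Lemma 3

*Proof.* Let $\bar g(x,y)$ be the mean of $g(\cdot,y)$ under $W^d(\cdot|x)$. The left side is at most

$$\mathbb E\max_{g\in\mathcal G}\Big(\frac1N\sum_k\bar g(\boldsymbol x^{(k)},y^{(k)})-\mathbb E\bar g\Big).$$

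By Hoeffding's lemma, each variable in this maximum is centered and sub-Gaussian with variance parameter $1/(4N)$. The maximal inequality for sub-Gaussian variables gives the bound. □

### A.8 Proof of Lemma 4

*Proof.* Represent $U$ by the law $\lambda$ of the posterior of $X$ given $U$. This is a probability measure on the simplex with barycenter $P$. Both informations in Eq. (1) are continuous in $(\lambda,W)$, and the probability measures on the simplex form a compact space. This gives attainment and lower semicontinuity. Carathéodory's theorem gives a finite-valued minimizer.

Time sharing makes $\beta$ convex, and $U=X$ makes it finite. It is therefore continuous on the open interval. Replacing $U$ by an erasure symbol with a fixed probability scales both informations by the same factor, so we may take $I(U;Q)=R$.

Finally, write $W=(1-\gamma)W'+\gamma\pi$ with $\gamma>0$ and $W'$ a channel. Then $I(U;Q)\le(1-\gamma)I(U;X)$. Hence $I(U;X|Q)=I(U;X)-I(U;Q)\ge\gamma R$. □

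### A.9 Proof of Lemma 5

*Proof.* Put $h_d(\theta)=\frac1d\mathbb E_SH(\boldsymbol q_S)$. The bound $\mathbb P[-\log\mu_d(\boldsymbol q_S)>d\log|\Sigma|+t]\le e^{-t}$ gives uniform integrability, so $h_d\to h$. The derivative

$$h_d'(\theta)=\frac1d\sum_i\mathbb E_SH(q_i\mid\boldsymbol q_{S\setminus\{i\}})$$

is nonnegative and nonincreasing. Thus $h$ is concave and nondecreasing, and $h_d'(\theta)\to f$. The function $v\mapsto h_d(v)-vh_d'(v)$ is nondecreasing and equals $\mathrm{DTC}(\mu_d)/d$ at $v=1$. This proves (1).

Let $Z_d\ge0$ be the variable in (2). Its mean is $uh_d'(\theta)$, which tends to $uf$. Split $G$ at random into $\ell$ sets $G_k$ of density $u/\ell$. The ratio

$$\frac{\prod_{i\in G_k}\mu_d(q_i|\boldsymbol q_S)}{\mu_d(\boldsymbol q_{G_k}|\boldsymbol q_S)}$$

has mean at most 1, so it is at most $d$ w.h.p. Regularity then gives, w.h.p.,

$$Z_d\ge\ell\big(h(\theta+u/\ell)-h(\theta)\big)-o(1).$$

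Since $\ell$ is arbitrary, $\mathbb E(uf-Z_d)_+\to0$. As $\mathbb EZ_d\to uf$, we get $\mathbb E|Z_d-uf|\to0$. □

### A.10 Proof of Lemma 6

*Proof.* Norms and inner products use counting measure on $C$. Let $\Pi_E$ average a function over each large $E$-fiber and set it to zero elsewhere. This is an orthogonal projection. The matrix $\mathcal A=\mathbb E\,\Pi_E$ is symmetric, has nonnegative entries and row sums at most 1, and satisfies $0\preceq\mathcal A\preceq\mathrm{Id}$. By Cauchy–Schwarz,

$$\|g\|_*^2\le|C|\,\langle g,\mathcal Ag\rangle.\tag{11}$$

**A Nash inequality.** Put $K=\gamma^{-1}\log\Phi-2|\Sigma|sn$. Let $g\ge0$ satisfy $\|g\|_1\le1$ and $Z:=\langle g,\mathcal Ag\rangle>0$. We claim that

$$\log\frac{\|g\|_2^2}Z\ge s\gamma\big(K+\log\|g\|_2^2\big).\tag{12}$$

Let $P_\gamma$ be the original law of $E$. Define a new joint law of $(X,E)$ by

$$p(x,E)=\frac{P_\gamma(E)\,g(x)\,g(\phi)}{|\phi|\,Z}$$

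if the $E$-fiber $\phi$ of $x$ is large, and by zero otherwise. Entropies and expectations in the proof of Eq. (12) refer to $p$. Consider the three nonnegative quantities

$$\begin{aligned}D_1&=\mathrm{KL}(p\,\|\,p_X\times P_\gamma),\\ D_2&=\mathrm{KL}\big(p_X\,\big\|\,g^2/\|g\|_2^2\big),\\ D_3&=\mathbb E\log|\phi|-H(X\mid X_{-E},E).\end{aligned}$$

Since $p(x|x_{-E},E)=g(x)/g(\phi)$, their sum is exactly $\log(\|g\|_2^2/Z)$. Gibbs' inequality gives $-\mathbb E\log g(X)\ge H(X)$. Hence

$$D_2\ge H(X)+\log\|g\|_2^2,\qquad H(X\mid X_{-E},E)\ge\log\Phi-D_3.\tag{13}$$

Let $\ell_i(x)=-\log p_X(x_i|x_{<i})$, choosing the conditional laws arbitrarily on null prefixes. For fixed $E$ and $x_{-E}$, the product $\prod_{i\in E}p_X(x_i|x_{<i})$ is a probability distribution in $x_E$. Gibbs' inequality and then the variational formula for relative entropy give

$$H(X\mid X_{-E},E)\le\mathbb E\sum_{i\in E}\ell_i(X)\le\frac{D_1}s+\frac1s\sum_{i=1}^n\mathbb E\log\big(1-\gamma+\gamma e^{s\ell_i(X)}\big).$$

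Each logarithm is at most $\gamma(e^{s\ell_i}-1)\le\gamma(s\ell_i+\frac{s^2}2\ell_i^2e^{\ell_i/2})$. Since $\sqrt v\log^2v\le4$ on $(0,1]$, we have $\mathbb E\,\ell_i^2e^{\ell_i/2}\le4|\Sigma|$. Consequently

$$H(X\mid X_{-E},E)\le D_1/s+\gamma H(X)+2|\Sigma|s\gamma n.\tag{14}$$

Combining Eqs. (13) and (14) yields

$$\gamma\big(K+\log\|g\|_2^2\big)\le D_1/s+\gamma D_2+D_3\le(D_1+D_2+D_3)/s.$$

This is Eq. (12).

**Counting eigenvalues.** Fix $x\in C$, and put $v_k=K+\log\|\mathcal A^k\delta_x\|_2^2$. The iterates are nonnegative and have $\ell_1$ norm at most 1. Since $\|\mathcal Ag\|_2^2\le\langle g,\mathcal Ag\rangle$, Eq. (12) gives $v_{k+1}\le(1-s\gamma)v_k$. This also holds when $Z=0$, since the next iterate then vanishes.

Take $t=\lceil1/(s^2\gamma)\rceil$, so that $(1-s\gamma)^t\le e^{-1/s}\le s$. As $v_0=K$, we get $v_t\le s\gamma^{-1}\log\Phi$. Summing $\|\mathcal A^t\delta_x\|_2^2$ over $x$ gives

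$$\operatorname{Tr}\mathcal A^{2t}\le|C|\exp\Big(-\frac{1-s}\gamma\log\Phi+2|\Sigma|sn\Big).$$

Put $\lambda=\xi^2/(4\Lambda)$, and let $V$ be the span of the eigenvectors with eigenvalue at least $\lambda$. Since $2t\le4/(s^2\gamma)$, we have $\dim V\le\lambda^{-2t}\operatorname{Tr}\mathcal A^{2t}\le e^\Gamma$.

**The net.** Every $g\in\mathcal B$ has $\|g\|_2^2\le\Lambda/|C|$. By Eq. (11), its component orthogonal to $V$ has seminorm at most $\xi/2$. The ball of radius $\sqrt{\Lambda/|C|}$ in $V$ has a Euclidean $\xi/(2\sqrt{|C|})$-net with at most $(1+4\sqrt\Lambda/\xi)^{\dim V}$ points. By Eq. (11) again, the $\|\cdot\|_*$-balls of radius $\xi$ around these points cover $\mathcal B$. Choosing one member of $\mathcal B$ from each ball that meets it gives the required $2\xi$-net. □
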